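\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\ii}{\mathfrak{i}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\x}{{\bm x}}
\newcommand{\z}{{\bm z}}
\newcommand{\va}{{\bm a}}
\newcommand{\Y}{{\bm Y}}
\newcommand{\W}{{\bm W}}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\err}{\mathsf{err}}

\begin{document}

\title{\bf\Large A short proof of likelihood ratio fluctuations\\
in the spiked Wigner model}
\author{Claude}
\date{Autonomous unpublished manuscript}
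\maketitle
\vspace*{-.6in}

\begin{abstract}
El Alaoui, Krzakala and Jordan showed that in the rank-one spiked Wigner model
with a bounded i.i.d.\ prior, the log-likelihood ratio has a Gaussian limit at
every signal-to-noise ratio below the reconstruction threshold. We give a short,
self-contained proof of their theorem, under the same hypotheses and with the same
$N^{-1/2}$ rate for the characteristic function. The main step is to bound a
fractional moment, rather than the logarithm, of the partition function restricted
to a window of overlaps of width $N^{-1/2}$. This yields sub-Gaussian tails for the
overlap directly, with no concentration inequality and no cavity bootstrap. An
integration by parts in one coordinate of the spike then identifies the limit.
\end{abstract}

\section{Introduction}

A rank-one signal added to a random matrix is a basic model for principal component
analysis in high dimension. A strong signal produces an outlying eigenvalue and is
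easy to detect. For weaker signals, the performance of the best test is governed by
the likelihood ratio (LR), which depends on the prior of the signal and is in
general not a function of the spectrum.

We consider the \emph{spiked Wigner model}, in which one observes
\begin{equation}\label{model}
Y_{ij}=\sqrt{\frac{\lambda}{N}}\,x_i^*x_j^*+W_{ij},\qquad 1\le i<j\le N.
\end{equation}
The $W_{ij}$ are independent standard Gaussians, and the coordinates of the spike
$\x^*$ are drawn independently of them, and of each other, from a prior $P$.
Throughout, $P$ has mean zero, variance one, and support in an interval $[-b,b]$.

Estimation of the spike becomes possible at a \emph{reconstruction threshold}
$\lambda_c$ \citep{lkz,lm}, which for sparse priors can lie strictly below the
spectral threshold $\lambda=1$. Second-moment arguments \citep{banks,perry} rule
out consistent detection for small $\lambda$, but reach $\lambda_c$ only for some
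priors. The detection problem was settled by \citet*{ekj}, henceforth EKJ, who
proved that the log-LR is asymptotically normal for all $\lambda<\lambda_c$.

Most of their work goes into showing that the overlap between the spike and a
posterior sample is of order $N^{-1/2}$. They first show that it tends to zero,
using two Guerra interpolations, three concentration inequalities, and an
interpolation between the prior and its symmetrization. Two rounds of the cavity
method then upgrade this to bounds on the second and fourth moments. Further cavity
interpolations identify the limiting law.

We replace the whole analysis of the overlap by one estimate. The part of the LR
that comes from overlaps in $[k,k+1)/\sqrt N$ has a moment of small order
$\theta>0$ bounded by $Ke^{-ck^2}$, uniformly in $N$ and $k$. Concentration of the
free energy leaves errors of order $\sqrt N$ in the exponent and cannot see this
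scale. The fractional moment loses only $O(1+\theta^2k^2)$ in the exponent, against
a gain of order $\theta k^2$. We also shorten the identification of the limit: with
the noise held fixed, we differentiate in one coordinate of the spike, so that no
cavity Hamiltonian is needed. The tools are Gaussian integration by parts, Taylor's
formula, and the inequalities of H\"older and Jensen. No result on spin glasses or
random matrices is assumed.

Section~\ref{s:setup} defines the threshold and Section~\ref{s:results} states the
results. Section~\ref{s:tools} introduces replicas and one interpolation identity.
The proof occupies Sections~\ref{s:clt}, \ref{s:decoupling} and~\ref{s:overlap},
and Section~\ref{s:diagonal} adds the diagonal entries to the observations.

\section{The LR and the reconstruction threshold}\label{s:setup}

\subsection{The LR}
Put $\va(\x)=(x_ix_j/\sqrt N)_{i<j}$, so that \eqref{model} reads
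$\Y=\sqrt\lambda\,\va(\x^*)+\W$. Let $\P_\lambda$ be the law of $\Y$, and let
$\pi=P^{\otimes N}$. The LR is
\[
L=L(\Y;\lambda)=\frac{\rmd\P_\lambda}{\rmd\P_0}(\Y)=\int L_{\x}(\Y)\,\rmd\pi(\x),
\qquad
L_{\x}(\Y)=\exp\Big(\sqrt\lambda\,\va(\x)\cdot\Y-\frac\lambda2|\va(\x)|^2\Big).
\]
Inner products and norms are Euclidean, without normalization.

\subsection{The threshold}
Let $X\sim P$ and $z\sim\normal(0,1)$ be independent. For $r\ge0$, the density of
$z+\sqrt r X$ relative to that of $z$ is
\[
\ell_r(y)=\int e^{\sqrt r\,xy-rx^2/2}\,\rmd P(x),
\]
and the corresponding Kullback--Leibler divergence is
\[
\psi(r)=\E\log\ell_r(z+\sqrt rX)=\E\big[\ell_r(z)\log\ell_r(z)\big].
\]
The replica-symmetric formula and the reconstruction threshold are defined by
\[
\phi_{\RS}(\lambda)=\sup_{q\ge0}\Big\{\psi(\lambda q)-\frac{\lambda q^2}{4}\Big\},
\qquad
\lambda_c=\sup\{\lambda>0:\phi_{\RS}(\lambda)=0\}.
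\]
Hence, if $\lambda<\lambda_c$, there is $\lambda'>\lambda$ such that
\begin{equation}\label{threshold}
\psi(r)\le\frac{r^2}{4\lambda'}\qquad\text{for all } r\ge0.
\end{equation}
This is our only use of the hypothesis $\lambda<\lambda_c$. We do not need to know
that $\phi_{\RS}$ is the limit of the free energy.

\section{Fluctuations below the threshold}\label{s:results}

For $0\le\lambda<1$ let
\[
\mu=\mu(\lambda)=\frac14\big(-\log(1-\lambda)-\lambda\big).
\]
The following is Theorem~2 of EKJ. (We number their statements as in the arXiv
version of June 2018.)

\begin{theorem}\label{main}
Let $0<\lambda<\lambda_c$. Then $\lambda<1$, and as $N\to\infty$ the variable
$\log L(\Y;\lambda)$ converges in distribution to $\normal(\mu,2\mu)$ if
$\Y\sim\P_\lambda$, and to $\normal(-\mu,2\mu)$ if $\Y\sim\P_0$.
\end{theorem}

For the Rademacher prior, this is the theorem of \citet{alr} on the
Sherrington--Kirkpatrick (SK) model, which \citet{cn} reproved by stochastic
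calculus. For the same prior, \citet{mw} derive the optimal error rates from a
second moment and the analysis of linear spectral statistics. They point out that
for other priors the second moment may diverge below $\lambda_c$. The cycle counts
of \citet{bm}, for rectangular models, and the multigraph expansion of \citet{chl},
which allows non-Gaussian noise, cover wide classes of priors, but both rest on a
bounded truncated second moment. To our knowledge, the argument of EKJ is the only
earlier one that reaches $\lambda_c$ for every bounded prior.

\subsection{Consequences for detection}
The smallest possible sum of Type-I and Type-II errors is attained by the LR test,
and equals
\[
\err^*(\lambda)=\P_\lambda(L\le1)+\P_0(L>1)=\E_{\P_0}\min(L,1).
\]
The next two statements are also due to EKJ.

\begin{corollary}\label{cor}
For $0<\lambda<\lambda_c$, the laws $\P_\lambda$ and $\P_0$ are mutually
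contiguous, $\err^*(\lambda)\to\mathsf{erfc}(\sqrt\mu/2)$, and
$D_{\KL}(\P_\lambda,\P_0)\to\mu$.
\end{corollary}

\begin{proposition}\label{above}
For $\lambda>\lambda_c$, the error $\err^*(\lambda)$ is exponentially small in $N$.
\end{proposition}

Neither is needed for Theorem~\ref{main}. Each takes a few lines, which we give at
the ends of Sections~\ref{s:clt} and~\ref{s:overlap} respectively.

\section{Replicas, overlaps and interpolation}\label{s:tools}

\subsection{Replicas and the Nishimori property}
Unless $\P_0$ is indicated, $\Y$ is generated by \eqref{model}. The posterior of
the spike is $L_{\x}(\Y)\rmd\pi(\x)/L$. We write $\langle\cdot\rangle$ for the
average over independent samples $\x=\x^{(1)},\x^{(2)}$ from it, called
\emph{replicas}. By Bayes' rule, $\x^{(1)},\x^{(2)},\x^*$ are i.i.d.\ given $\Y$.
This is the \emph{Nishimori property}. In particular, each replica has
unconditional law $\pi$.

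For $l,l'\in\{1,2,*\}$ define
\[
R_{l,l'}=\frac1N\sum_{i=1}^Nx_i^{(l)}x_i^{(l')},\qquad
Q_{l,l'}=\frac1N\sum_{i=1}^N\big(x_i^{(l)}x_i^{(l')}\big)^2\in[0,b^4],
\]
and
\begin{equation}\label{defS}
S_{l,l'}=\va(\x^{(l)})\cdot\va(\x^{(l')})=\frac12\big(NR_{l,l'}^2-Q_{l,l'}\big).
\end{equation}
Substituting $\Y=\sqrt\lambda\,\va(\x^*)+\W$ separates the noise from the spike:
\begin{equation}\label{factor}
L_{\x}(\Y)=L_{\x}(\W)\,e^{\lambda S_{1,*}}.
\end{equation}

\subsection{Interpolation for powers of a partition function}
The following computation underlies the convexity inequality of \citet{kahane}.
Let $\nu$ be a nonzero finite measure on $[-b,b]^N$. For $j=0,1$ let
$G_j(\x)=\bm v_j(\x)\cdot\bm g_j$, where the $\bm v_j$ are continuous and
$\bm g_0,\bm g_1$ are independent finite-dimensional standard Gaussian vectors. For
$t\in[0,1]$ set
\[
G_t=\sqrt t\,G_1+\sqrt{1-t}\,G_0,\qquad
w_t(\x)=e^{G_t(\x)-\frac12\E[G_t(\x)^2]},\qquad
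Z_t=\int w_t\,\rmd\nu .
\]
Let $\langle\cdot\rangle_t$ be the average over replicas with law
$w_t\,\rmd\nu/Z_t$, and let
\[
\Delta(\x,\x')=\E[G_1(\x)G_1(\x')]-\E[G_0(\x)G_0(\x')].
\]

\begin{lemma}\label{interp}
For every $p\in\mathbb C$, the function $t\mapsto\E Z_t^p$ is continuous on
$[0,1]$, and on $(0,1)$,
\[
\frac{\rmd}{\rmd t}\E Z_t^p
=\frac{p(p-1)}2\,\E\Big[Z_t^p\big\langle\Delta(\x^{(1)},\x^{(2)})\big\rangle_t\Big].
\]
\end{lemma}

\begin{proof}
Both $|\log w_t|$ and $|\log Z_t|$ grow at most linearly in $(\bm g_0,\bm g_1)$,
uniformly in $t$ and $\x$. This gives continuity and justifies the steps below.
With $\dot G_t=\partial_tG_t$, the derivative is
\[
p\int\E\Big[\Big(\dot G_t(\x)-\tfrac12\Delta(\x,\x)\Big)w_t(\x)Z_t^{p-1}\Big]
\rmd\nu(\x).
\]
Since $\E[\dot G_t(\x)G_t(\x')]=\frac12\Delta(\x,\x')$, Gaussian integration by
parts gives
\[
\E\big[\dot G_t(\x)w_t(\x)Z_t^{p-1}\big]
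=\frac12\E\Big[\Big(\Delta(\x,\x)
+(p-1)\int\Delta(\x,\x')\frac{w_t(\x')}{Z_t}\rmd\nu(\x')\Big)w_t(\x)Z_t^{p-1}\Big].
\]
The terms in $\Delta(\x,\x)$ cancel, and the claimed formula remains.
\end{proof}

\section{Proof of the fluctuation theorem}\label{s:clt}

Fix $\lambda_0\in(0,\lambda_c)$ and $s\in\R$. The letters $K,c$ denote positive
constants that may depend on $P$, $\lambda_0$ and $s$, but not on $N$. We write
$A\simeq B$ if $|A-B|\le K/\sqrt N$ uniformly in $\lambda\in(0,\lambda_0]$. Let
$\ii^2=-1$ and
\[
U=e^{\ii s\log L},\qquad \phi_N(\lambda)=\E U=\E_{\P_0}L^{1+\ii s}.
\]
We prove the quantitative form of the theorem (Theorem~7 of EKJ).

\begin{theorem}\label{rate}
We have $\lambda_0<1$ and $\phi_N(\lambda)\simeq e^{(\ii s-s^2)\mu(\lambda)}$.
\end{theorem}

Like EKJ, and \citet{gt} before them for the SK model, we use a differential
equation for $\phi_N$. Apply Lemma~\ref{interp} with $\nu=\pi$, $G_0=0$,
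$G_1=\sqrt{\lambda_0}\,\va\cdot\W$ and $p=1+\ii s$. Then $Z_t=L(\W;t\lambda_0)$ and
$\Delta=\lambda_0S_{1,2}$. A change of measure and the Nishimori property give
\begin{equation}\label{ode}
\phi_N'(\lambda)=\frac{\ii s-s^2}{2}\,\E_{\P_0}\big[L^{1+\ii s}\langle S_{1,2}\rangle\big]
=\frac{\ii s-s^2}{2}\,\E\big[\langle S_{1,*}\rangle U\big].
\end{equation}
The equation closes thanks to the following decoupling estimate, which is proved in
Section~\ref{s:decoupling}.

\begin{proposition}\label{decoupling}
We have $2(1-\lambda)\E[\langle S_{1,*}\rangle U]\simeq\lambda\E U$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{rate}]
With $s=0$ and $\lambda=\lambda_0$, the proposition says that
$2(1-\lambda_0)\E\langle S_{1,*}\rangle\to\lambda_0>0$. Since
$\E\langle S_{1,*}\rangle=\E|\langle\va(\x)\rangle|^2\ge0$, this forces
$\lambda_0<1$. Now $\mu'(\lambda)=\frac{\lambda}{4(1-\lambda)}$, so for general $s$
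equation \eqref{ode} becomes $\phi_N'\simeq(\ii s-s^2)\mu'\phi_N$. Thus
$e^{-(\ii s-s^2)\mu}\phi_N$ equals $1$ at $\lambda=0$, and its derivative on
$(0,\lambda_0)$ is at most $K/\sqrt N$ in modulus.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The limit in Theorem~\ref{rate} is the characteristic function of
$\normal(\mu,2\mu)$, which proves the claim under $\P_\lambda$. If $f$ is
continuous with compact support, it follows that
\[
\E_{\P_0}f(\log L)=\E_{\P_\lambda}\big[f(\log L)e^{-\log L}\big]
\longrightarrow\int f(v)\,e^{-v}\,\frac{e^{-(v-\mu)^2/(4\mu)}}{\sqrt{4\pi\mu}}\,\rmd v .
\]
As $v+(v-\mu)^2/(4\mu)=(v+\mu)^2/(4\mu)$, the limit is the integral of $f$ against
$\normal(-\mu,2\mu)$. This is a probability measure, so the claim under $\P_0$
follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The limit of $\err^*$ is read off Theorem~\ref{main}. Under $\P_0$ the limit of $L$
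is positive with mean one, which gives mutual contiguity by Le Cam's first lemma
\citep[Lemma 6.4]{vdv}. Finally, integrate \eqref{ode}, divide by $\ii s$, and let
$s\to0$ at fixed $N$. This expresses $D_{\KL}(\P_\lambda,\P_0)$ as the integral of
$\frac12\E\langle S_{1,*}\rangle\simeq\mu'$ from $0$ to $\lambda$.
\end{proof}

The input to Proposition~\ref{decoupling} is the following tail bound. Its proof,
in Section~\ref{s:overlap}, uses only Sections~\ref{s:setup} and~\ref{s:tools}.

\begin{theorem}\label{overlap}
We have $\E\big\langle\exp(cNR_{1,*}^2)\big\rangle\le K$ for all $N$ and all
$\lambda\in[0,\lambda_0]$.
\end{theorem}

\section{Proof of decoupling}\label{s:decoupling}

By \eqref{factor}, the spike enters the posterior only through the factor
$e^{\lambda S_{1,*}}$. We therefore freeze the noise and integrate by parts in
$x_N^*$, as if this variable were Gaussian. The outcome is the pair of relations
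\eqref{relQ} and \eqref{relS}, which EKJ obtain by cavity interpolation.

\subsection{Preliminary estimates}
Theorem~\ref{overlap} and the Nishimori property give
\begin{equation}\label{moments}
\E\langle R_{1,*}^4\rangle=\E\langle R_{1,2}^4\rangle\le\frac K{N^2},\qquad
\E\big\langle(R_{1,1}-1)^2\big\rangle=\frac{\operatorname{Var}(X^2)}N .
\end{equation}
Next, for $X\sim P$ and smooth $F:[-b,b]\to\mathbb C$,
\begin{equation}\label{taylor}
\big|\E[(X^2-1)F(X)]\big|\le K\|F'\|_\infty,\qquad
\big|\E[XF(X)-F'(X)]\big|\le K\|F''\|_\infty .
\end{equation}
Indeed, the first expectation vanishes for constant $F$ and the second for affine
$F$, so we may subtract from $F$ its Taylor polynomial at $0$ of degree zero or
one. Such approximate integration by parts is standard; \citet{ch} apply it to the
couplings of the SK model.

\subsection{Differentiating in the spike}
Condition on $\W$ and $x_1^*,\dots,x_{N-1}^*$. The remaining coordinate $u=x_N^*$
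has law $P$, and we regard $L$, $U$ and $\langle\cdot\rangle$ as functions of
$u\in[-b,b]$. The quantity $S_{1,*}$ is affine in $u$, with slope
\begin{equation}\label{eta}
\eta=\frac{x_N}{N}\sum_{i<N}x_ix_i^*=x_NR_{1,*}+O(1/N).
\end{equation}
By \eqref{moments}, $\E\langle|\eta|^m\rangle\le KN^{-m/2}$ for $1\le m\le4$. By
\eqref{factor}, for any bounded function $f$ of $\x$ that does not involve $u$,
\begin{equation}\label{derivs}
\partial_u\langle f\rangle=\lambda\big(\langle f\eta\rangle-\langle f\rangle\langle\eta\rangle\big),
\qquad
\partial_uU=\ii s\lambda\langle\eta\rangle U .
\end{equation}
Since $|\eta|\le b^3$, moving $u$ within $[-b,b]$ changes the posterior density by
a factor of at most $e^{4\lambda b^4}$. So for $f\ge0$ we have
$\sup_u\langle f\rangle\le K\langle f\rangle$, where the right side is evaluated at
the true value of $x_N^*$.

First take $F(u)=\langle x_N^2\rangle U$. By \eqref{derivs},
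$\|F'\|_\infty\le K\langle|\eta|\rangle$. Symmetry among the coordinates,
\eqref{taylor} and \eqref{moments} give
\begin{equation}\label{relQ}
\E[\langle Q_{1,*}\rangle U]=\E[u^2F(u)]\simeq\E F(u)
=\E[\langle R_{1,1}\rangle U]\simeq\E U .
\end{equation}

Now take $F(u)=\langle\eta\rangle U$. By \eqref{derivs} and H\"older's inequality,
\[
F'=\lambda\big(\langle\eta^2\rangle+(\ii s-1)\langle\eta\rangle^2\big)U,
\qquad \|F''\|_\infty\le K\langle|\eta|^3\rangle .
\]
In the sum $2S_{1,*}=\sum_j\frac1Nx_jx_j^*\sum_{i\ne j}x_ix_i^*$, the term $j=N$ is
$u\eta$. Hence, by symmetry,
\begin{align}
2\E[\langle S_{1,*}\rangle U]&=N\E[uF(u)]\simeq N\E F'(u)\nonumber\\
&\simeq\lambda N\E\Big[\Big(\langle R_{1,1}R_{1,*}^2\rangle
+(\ii s-1)\langle R_{1,2}R_{1,*}R_{2,*}\rangle\Big)U\Big]\nonumber\\
&\simeq\lambda\E\big[\langle NR_{1,*}^2\rangle U\big].\label{relS}
\end{align}
The first line is \eqref{taylor}, with error at most $KN\E\langle|\eta|^3\rangle$.
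In the second we replaced $\eta$ by $x_NR_{1,*}$, with error at most
$K\E\langle|\eta|\rangle+K/N$, and then used symmetry to replace $x_N^2$ by
$R_{1,1}$ and $x_N^{(1)}x_N^{(2)}$ by $R_{1,2}$. The third holds because
\eqref{moments} and H\"older's inequality bound both
$\E\langle|R_{1,1}-1|R_{1,*}^2\rangle$ and
$\E\langle|R_{1,2}R_{1,*}R_{2,*}|\rangle$ by $KN^{-3/2}$.

Insert $NR_{1,*}^2=2S_{1,*}+Q_{1,*}$ in \eqref{relS} and use \eqref{relQ}. This
proves Proposition~\ref{decoupling}.\qed

\section{Overlap tails}\label{s:overlap}

We now prove Theorem~\ref{overlap}. The idea of fixing the overlap and comparing
with a scalar channel by the interpolation of \citet{guerra} is taken from EKJ.
That this interpolation also bounds fractional moments is known from the work of
\citet{talagrand} on the SK model. The point here is that the combination stays
accurate down to overlaps of order $N^{-1/2}$, because the error in
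Lemma~\ref{scalar} below is quadratic in $r$.

\subsection{Guerra's bound for fractional moments}

\begin{lemma}\label{guerra}
Let $\lambda>0$, $r\ge0$, $0<p<1$, and let $\z$ be a standard Gaussian vector in
$\R^N$. For every nonzero finite measure $\nu$ on $[-b,b]^N$,
\[
\E\Big(\int L_{\x}(\W)\,\rmd\nu(\x)\Big)^p
\le\exp\Big(p(1-p)\Big(\frac{Nr^2}{4\lambda}+\frac{\lambda b^4}4\Big)\Big)\,
\E\Big(\int e^{\sqrt r\,\x\cdot\z-r|\x|^2/2}\,\rmd\nu(\x)\Big)^p .
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{interp} with $G_1(\x)=\sqrt\lambda\,\va(\x)\cdot\W$ and
$G_0(\x)=\sqrt r\,\x\cdot\z$. By \eqref{defS},
\[
\Delta=\lambda S_{1,2}-rNR_{1,2}
=\frac{\lambda N}2\Big(R_{1,2}-\frac r\lambda\Big)^2-\frac{Nr^2}{2\lambda}-\frac\lambda2Q_{1,2}
\ge-\frac{Nr^2}{2\lambda}-\frac{\lambda b^4}2 .
\]
As $p(p-1)<0$, we get
$\frac{\rmd}{\rmd t}\log\E Z_t^p\le p(1-p)\big(\frac{Nr^2}{4\lambda}+\frac{\lambda b^4}4\big)$.
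Integrate over $[0,1]$.
\end{proof}

\subsection{The scalar channel}

\begin{lemma}\label{scalar}
Let $0<\lambda<\lambda_c$ and $r_0>0$. There are $\theta,\delta\in(0,1)$ such that,
for all $r\in[0,r_0]$ and either sign,
\[
\E\big[\ell_r(z\pm\sqrt rX)^\theta\big]\le\exp\Big((1-\delta)\frac{\theta r^2}{4\lambda}\Big).
\]
\end{lemma}

\begin{proof}
Write $\ell=\ell_r(z)$ and let $0<\theta<1$. The density of $z\pm\sqrt rX$ relative
to that of $z$ is $y\mapsto\ell_r(\pm y)$. So H\"older's inequality and the
symmetry of $z$ give
\[
\E\big[\ell_r(z\pm\sqrt rX)^\theta\big]=\E\big[\ell_r(\pm z)\,\ell_r(z)^\theta\big]
\le\E\ell^{1+\theta}.
\]
For real $v$, the exponential series shows that
\[
e^{\theta v}-1-\theta v\le\theta^2\big(e^{|v|}-1-|v|\big)\le\theta^2\big(e^v+e^{-v}-2\big).
\]
Take $v=\log\ell$ and multiply by $\ell$ to obtain
\[
\ell^{1+\theta}\le\ell+\theta\,\ell\log\ell+\theta^2(\ell-1)^2 .
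\]
If $X'$ is an independent copy of $X$, then
$\E(\ell-1)^2=\E e^{rXX'}-1\le r^2e^{r_0b^2}$, because $XX'$ has mean zero and
variance one and is bounded by $b^2$. With \eqref{threshold}, this gives
\[
\E\ell^{1+\theta}\le1+\theta r^2\Big(\frac1{4\lambda'}+\theta e^{r_0b^2}\Big).
\]
Since $\lambda'>\lambda$, the bracket is at most $(1-\delta)/(4\lambda)$ when
$\theta$ and $\delta$ are small enough.
\end{proof}

\subsection{Windows of width $N^{-1/2}$}

\begin{proof}[Proof of Theorem~\ref{overlap}]
First let $\lambda=\lambda_0$. Take $\theta,\delta$ from Lemma~\ref{scalar} with
$r_0=\lambda(b^2+1)$. For $k\in\mathbb Z$ define
\[
A_k=\big\{\x:\ k\le\sqrt NR_{1,*}<k+1\big\},\qquad
M_k=\int_{A_k}L_{\x}(\Y)\,\rmd\pi(\x),\qquad r=\frac{\lambda|k|}{\sqrt N}.
\]
Since $|R_{1,*}|\le b^2$, we have $M_k=0$ unless $r\le r_0$, which we now assume.
On $A_k$ we have $(\sqrt NR_{1,*}-k)^2\le1$, and therefore
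\[
\lambda S_{1,*}\le\frac\lambda2NR_{1,*}^2\le\pm r\,\x\cdot\x^*+\frac\lambda2(1-k^2),
\]
where $\pm$ is the sign of $k$. Insert this in \eqref{factor} and drop the
restriction to $A_k$:
\[
M_k\le e^{\lambda(1-k^2)/2}\int L_{\x}(\W)\,\rmd\nu(\x),\qquad
\rmd\nu(\x)=e^{\pm r\,\x\cdot\x^*}\rmd\pi(\x).
\]
Apply Lemma~\ref{guerra} with $p=\theta$, conditionally on $\x^*$. The integral on
its right side factors as $\prod_i\ell_r(z_i\pm\sqrt r\,x_i^*)$. Now average over
$\x^*$, and use Lemma~\ref{scalar} and $Nr^2=\lambda^2k^2$:
\begin{equation}\label{fractional}
\E M_k^\theta\le K\,e^{-\theta\lambda k^2/2}\cdot e^{\theta\lambda k^2/4}\cdot
e^{(1-\delta)\theta\lambda k^2/4}=Ke^{-\delta\theta\lambda k^2/4}.
\end{equation}
The posterior mass of $A_k$ is $M_k/L\le1$. The denominator is harmless, because
$\E L^{-\theta}=\E_{\P_0}L^{1-\theta}\le1$ by Jensen's inequality. By
Cauchy--Schwarz,
\[
\E\frac{M_k}L\le\E\Big(\frac{M_k}L\Big)^{\theta/2}
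\le\big(\E M_k^\theta\cdot\E L^{-\theta}\big)^{1/2}\le Ke^{-\delta\theta\lambda k^2/8}.
\]
Multiply by $e^{c(|k|+1)^2}$, with $c<\delta\theta\lambda/8$, and sum over $k$.
This proves the theorem at $\lambda=\lambda_0$.

For smaller $\lambda$, it suffices to see that the moments of the overlap are
nondecreasing in $\lambda$. By the Nishimori property,
\[
N^m\E\langle R_{1,*}^m\rangle=\E\big|\E[(\x^*)^{\otimes m}\mid\Y]\big|^2 .
\]
If $\W'$ is an independent copy of $\W$ and $0\le t\le1$, then
$\sqrt t\,\Y+\sqrt{1-t}\,\W'$ is an observation with parameter $t\lambda$.
Conditioning on it instead of $\Y$ can only decrease the right side, by Jensen's
inequality.
\end{proof}

The proof of Theorem~\ref{main} is now complete. Lemma~\ref{guerra} also handles
the other side of the threshold.

\begin{proof}[Proof of Proposition~\ref{above}]
For $\lambda>\lambda_c$ we have $\phi_{\RS}(\lambda)>0$, so $\psi(r)>r^2/(4\lambda)$
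for some $r$. The function
$\rho(\theta)=e^{\theta r^2/(4\lambda)}\E[\ell_r(z)^{1-\theta}]$ satisfies
$\rho(0)=1$ and $\rho'(0)=r^2/(4\lambda)-\psi(r)<0$. Choose $\theta\in(0,1)$ with
$\rho(\theta)<1$. Lemma~\ref{guerra} with $\nu=\pi$ and $p=1-\theta$ gives
$\err^*(\lambda)\le\E_{\P_0}L^{1-\theta}\le e^{\lambda b^4/4}\rho(\theta)^N$.
\end{proof}

\section{Keeping the diagonal}\label{s:diagonal}

Suppose we also observe $Y_{ii}=\sqrt{\lambda/N}\,x_i^{*2}+W_{ii}$, with independent
$W_{ii}\sim\normal(0,\sigma^2)$ and $\sigma>0$ fixed. After dividing these entries
by $\sigma$, this amounts to appending the coordinates $x_i^2/(\sigma\sqrt N)$ to
$\va(\x)$. The inner product $\va(\x^{(l)})\cdot\va(\x^{(l')})$ becomes
$S_{l,l'}+Q_{l,l'}/\sigma^2$, where $S_{l,l'}$ still denotes the right side of
\eqref{defS}.

The added term is bounded, so it changes only the constants in
Section~\ref{s:overlap}. In \eqref{derivs}, $\eta$ is replaced by
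$\eta+2ux_N^2/(\sigma^2N)$. This changes the derivative of
$\langle x_N^2\rangle U$ by $O(1/N)$, and the first two derivatives of
$\langle\eta\rangle U$ by $O(\langle|\eta|\rangle/N)$. Hence \eqref{relQ} and
\eqref{relS} still hold, and \eqref{ode} becomes
\[
\phi_N'=\frac{\ii s-s^2}2\,\E\Big[\Big\langle S_{1,*}+\frac{Q_{1,*}}{\sigma^2}\Big\rangle U\Big]
\simeq(\ii s-s^2)\Big(\mu'+\frac1{2\sigma^2}\Big)\phi_N .
\]
Theorems~\ref{main} and~\ref{rate} therefore hold with $\mu+\lambda/(2\sigma^2)$ in
place of $\mu$.

\begin{remark}
When $\E X^3=0$, this is the value given in the remark after Theorem~2 of EKJ. That
remark contains a further term proportional to $(\E X^3)^2/\sigma^2$. The
computation above shows that no such term occurs.
\end{remark}

\section{Conclusion}
The Gaussian limit of the log-LR, on the whole interval $(0,\lambda_c)$, follows
from one interpolation identity, one scalar inequality, and a Taylor expansion in
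one coordinate of the spike. The identity is used with a small exponent $\theta$ to
bound the overlap, and with the exponent $1+\ii s$ to follow the characteristic
function. With the exponent $1-\theta$ it shows that the interval cannot be
enlarged past $\lambda_c$. Lemma~\ref{guerra} relies on the convexity of the
covariance as a function of the overlap. This convexity is absent in rectangular
spiked models, so the argument does not apply to them as it stands.

\end{document}
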